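\documentclass[12pt]{article}

\usepackage[a4paper, total={7in, 10in}]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\defn}{\triangleq}
\newcommand{\Normal}{\mathcal{N}}
\newcommand{\Rh}{R_{\textnormal{h}}}
\newcommand{\Rf}{R_{\textnormal{f}}}
\newcommand{\rhoh}{\rho_{\textnormal{h}}}
\newcommand{\rhof}{\rho_{\textnormal{f}}}
\newcommand{\Ccog}{C_{\textnormal{cog}}}
\newcommand{\snr}{\mathsf{A}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfX}{\mathbf{X}}
\newcommand{\bfY}{\mathbf{Y}}
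\newcommand{\bfZ}{\mathbf{Z}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Message-Oblivious Assistance and Rate-Limited Feedback\\
for the Gaussian Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  The Gaussian channel is studied with a noncausal message-oblivious
  helper of rate $\Rh$ and a noiseless feedback link of rate $\Rf$. At
  signal-to-noise ratio $\snr$, its capacity is shown to be
  $\Rh+\frac12\log\bigl(1+\snr+2\sqrt{\snr(1-2^{-2\Rf})}\bigr)$ up to
  a term that vanishes as $\Rh\to\infty$, uniformly in $\snr$ and
  $\Rf$. With abundant help, the feedback link thus yields the same
  power gain as a message-cognizant helper of rate $\Rf$. The coding
  scheme relies on secure computation, although the problem has no
  secrecy constraint. Two further results hold at every positive help
  rate. The message-cognizant capacity is attained if, and only if,
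  the feedback rate is at least that capacity; and as $\Rf$ tends to
  zero, the gain from feedback is of exact order $\sqrt{\Rf}$.
\end{abstract}

\section{Introduction}\label{sec:intro}

A helper that describes the noise of a Gaussian channel at rate $\Rh$,
without knowing the message, adds $\Rh$ to the capacity \cite{BLM},
\cite{LM}. One that knows the message adds more, because it can have
the encoder choose a codeword that points along the noise \cite{LWY},
\cite{KM}. For discrete channels see \cite{LWY2}, \cite{LS}. Lapidoth,
Wang, and Yan \cite{LWY} discovered that feedback makes the first kind
of helper as good as the second. Their scheme feeds back a single
channel output, but with a precision that grows exponentially in the
blocklength. We ask how many feedback bits this effect requires, and
what can be done with fewer.

We normalize the noise, so the time-$k$ output is
\begin{equation}
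  Y_k=X_k+Z_k
\end{equation}
with $\{Z_k\}$ IID $\Normal(0,1)$. In a blocklength-$n$ scheme, the
message $M$ is uniform over $2^{nR}$ values and independent of the
noise. Before transmission, the helper reveals to the encoder and the
decoder a function $T$ of $Z^n$ that takes at most $2^{n\Rh}$
values. After time $k$, the decoder sends the encoder a function $F_k$
of $(Y^k,T)$ with values in a finite set $\mathcal F_k$, where
\begin{equation}
  \sum_{k=1}^n\log|\mathcal F_k|\le n\Rf .
\end{equation}
(Logarithms are to base two.) The input $X_k$ is a function of
$(M,T,F^{k-1})$, and for every message $m$
\begin{equation}
  \E\bigl[\|X^n\|^2 \,\big|\, M=m\bigr]\le n\snr
\end{equation}
where $\snr>0$. The decoder guesses $M$ from $(Y^n,T)$. We write
$C(\Rh,\Rf)$ for the supremum of the rates $R$ at which the
probability of error can be driven to zero.

For $r\ge0$ define
\begin{equation}
  \rho(r)\defn\sqrt{1-2^{-2r}},\qquad
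  \gamma(r)\defn\frac12\log\Bigl(1+\snr+2\sqrt{\snr}\,\rho(r)\Bigr)
\end{equation}
and let $\rhoh=\rho(\Rh)$ and $\rhof=\rho(\Rf)$. Without feedback
\cite[Remark~5]{LM},
\begin{equation}
  C(\Rh,0)=\Rh+\gamma(0).
\end{equation}
If $T$ may also depend on $M$, then the capacity, with or without
feedback, is \cite[Theorem~1]{LWY}
\begin{equation}\label{eq:cog}
  \Ccog(\Rh)=\Rh+\gamma(\Rh).
\end{equation}
This is also the capacity with a message-oblivious helper and perfect
output feedback \cite[Theorem~2]{LWY}.

Our main result is that, when help is abundant, the same function
$\gamma$ governs the capacity, but with the \emph{feedback} rate as
its argument.

\begin{theorem}[Abundant Help]\label{thm:main}
  There is an absolute constant $c$ such that, for all $\snr>0$,
  $\Rh>0$, and $\Rf\ge0$,
  \begin{equation}\label{eq:main}
    \Rh+\gamma(\Rf)-c\,\Rh^{-1/4}\;\le\; C(\Rh,\Rf)\;\le\;
    \Rh+\gamma\bigl(\min\{\Rh,\Rf\}\bigr).
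  \end{equation}
  In particular, uniformly in $\snr$ and $\Rf$,
  \begin{equation}\label{eq:limit}
    \lim_{\Rh\to\infty}\bigl\{C(\Rh,\Rf)-\Rh\bigr\}
    =\frac12\log\left(1+\snr+2\sqrt{\snr\bigl(1-2^{-2\Rf}\bigr)}\right).
  \end{equation}
  If $\Rf>0$, no finite $\Rh$ attains this limit. The lower bound
  holds even if only the decoder receives the help.
\end{theorem}
\begin{proof}
  The lower bound is proved in Section~\ref{sec:shuffle}. The upper
  bound and the nonattainment are proved in
  Section~\ref{sec:converse}.
\end{proof}

The two rates do not play symmetric roles. For a fixed help rate, a
finite feedback rate is as good as perfect feedback, and the least
such rate can be given exactly.

\begin{theorem}[Critical Feedback Rate]\label{thm:critical}
  For all $\snr>0$ and $\Rh>0$, the equality $C(\Rh,\Rf)=\Ccog(\Rh)$
  holds if, and only if, $\Rf\ge\Ccog(\Rh)$.
\end{theorem}
\begin{proof}
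  Necessity is shown in Section~\ref{sec:converse} and sufficiency in
  Section~\ref{sec:critical}.
\end{proof}

The two theorems together determine the first-order behavior at low
signal-to-noise ratios.

\begin{corollary}\label{cor:low}
  For fixed $\Rh>0$ and $\Rf>0$, as $\snr$ tends to zero,
  \begin{equation}
    C(\Rh,\Rf)=\Rh+\sqrt{\snr}\,\min\{\rhoh,\rhof\}\log e+O(\snr).
  \end{equation}
\end{corollary}
\begin{proof}
  See Section~\ref{sec:critical}.
\end{proof}

Theorem~\ref{thm:critical} might suggest that a feedback bit is worth
one message bit disclosed to the helper. But disclosing $n\Rf$ bits
about the message increases capacity by at most $\Rf$
(Remark~\ref{rem:partial}), and feedback can do much better. For
$\snr=1$ and $\Rf=0.01$, the limiting gain in \eqref{eq:limit} is
about $0.08$. This advantage does not require abundant help:

\begin{theorem}[Square-Root Law]\label{thm:sqrt}
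  For all $\snr>0$ and $\Rh>0$ there is some $c'>0$ such that
  \begin{equation}
    c'\sqrt{\Rf}\le C(\Rh,\Rf)-C(\Rh,0)\le\sqrt{\Rf},
    \qquad 0\le\Rf\le1.
  \end{equation}
\end{theorem}
\begin{proof}
  The upper bound follows from \eqref{eq:main}, because
  $\gamma(\Rf)-\gamma(0)\le\frac12\rhof\log e\le\sqrt{\Rf}$. The lower
  bound is proved in Section~\ref{sec:keep}.
\end{proof}

We do not determine the exact value of $C(\Rh,\Rf)$ when $\Rh$ is
finite and positive and $0<\Rf<\Ccog(\Rh)$.
Propositions~\ref{prop:coding} and~\ref{prop:converse} give our bounds
in that range.

Gains of infinite slope from weakly dependent inputs are known for the
multiple-access channel with a cooperation facilitator, a node with
access to both messages \cite{NEL}. In our problem no node knows both
the message and the noise. We overcome this with the additive
randomized encodings of Halevi, Ishai, Kushilevitz, and Rabin
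\cite{HIKR}, which Bitansky, Erabelli, Garg, and Ishai \cite{BEGI}
showed to exist, with statistical security, for every finite
function. Our converse uses Ozarow's auxiliary noise \cite{Ozarow} in
the way that Kang, Liu, and Chong \cite{KLC} use it for the diamond
channel.

\section{Achievability}\label{sec:achievability}

\subsection{In Outline}

To align its input with the noise, the encoder must learn something
about the noise. Suppose the helper simply describes the noise to the
decoder, which passes on a coarser description over the feedback
link. The decoder then knows the part of the input that is aligned
with the noise, so this part carries no information. The alignment is
useful only if the decoder does not know its direction.

We therefore let the encoder pick a permutation, which is part of its
codeword, and we arrange for the decoder to learn the quantized noise
samples \emph{in permuted order}, and nothing else about them. The
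decoder describes this shuffled sequence at rate $\Rf$. The encoder
undoes the permutation and obtains an input whose correlation
coefficient with the noise is nearly $\rhof$. The decoder knows only
the joint type of the quantized input and noise, so to it the coming
output looks nearly IID Gaussian of variance
$1+\snr+2\sqrt{\snr}\rhof$.

The permutation is known only to the encoder, and the noise only to
the helper. But the channel can add a number held by the one to a
number held by the other, and addition is enough for secure
computation. This takes many help bits. They are not wasted, however:
if the encoder's coin tosses are also made part of its codeword, then
each such bit still adds one bit to the message.

\subsection{Computing by Adding}\label{sec:adding}

Suppose the encoder holds $\alpha\in\{0,\dots,\mu-1\}$ and the helper
holds an integer $\beta$. In one channel use with noise $Z$, let the
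encoder send $\Delta\alpha$, where $\Delta>0$. The helper knows $K$
and the decoder knows $S$, where
\begin{equation}\label{eq:adder}
  K=\lfloor Z/\Delta\rfloor \bmod \mu,\qquad
  S=\lfloor Y/\Delta\rfloor \bmod \mu=(\alpha+K)\bmod \mu .
\end{equation}
If it is told $(\beta-K)\bmod\mu$, the decoder obtains
$(\alpha+\beta)\bmod\mu$. As $\Delta$ tends to zero, so does the
energy, and the law of $(Z/\Delta)\bmod\mu$ tends in total variation
to the uniform law on $[0,\mu)$. This use of the fine digits of a
noise sample comes from \cite{LY} and \cite[Section~4]{LWY}. With
$\beta=0$ it turns help bits into equally many message bits, so
\begin{equation}\label{eq:extra}
  C(\Rh+r,\Rf)\ge C(\Rh,\Rf)+r,\qquad r\ge0 .
\end{equation}

We use the following variant of the encodings of \cite{HIKR}.

\begin{definition}\label{def:are}
  Let $w(a,b)$ be a function on a product of two finite sets. An
  \emph{$\epsilon$-encoding of $w$ of length $\ell$} consists of PMFs
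  $\{P_a\}$ and $\{P'_b\}$ on $\{0,\dots,2^{\ell-1}-1\}$ and PMFs
  $\{Q_y\}$ with pairwise disjoint supports such that, pointwise,
  \begin{equation}
    P_a*P'_b\ge(1-\epsilon)\,Q_{w(a,b)}\qquad\text{for all }a,b.
  \end{equation}
\end{definition}

Let $\alpha\sim P_a$ and $\beta\sim P'_b$ be independent. The law of
$V=\alpha+\beta$ can then be generated as follows. A \emph{failure}
occurs with probability $\epsilon$, whatever $(a,b)$. If none occurs,
$V$ is drawn from $Q_{w(a,b)}$, in which case it determines $w(a,b)$
and reveals nothing more. If one occurs, $V$ is drawn from some law
that may depend on $(a,b)$.

We say that $w$ has \emph{size} $L$ if $w(a,b)$ can be represented as
a list of inner products over $\F_{256}$, each between a vector
determined by $a$ and one determined by $b$, whose lengths sum to at
most $L$. For example, every bit of $w(a,b)$ is the inner product of
the indicator vector of $a$ with the table of that bit of
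$w(\cdot,b)$.

\begin{lemma}\label{lem:are}
  There is an absolute constant $\kappa$ with the following
  property. If $w$ has size $L$, then, along some sequence
  $N\to\infty$, the function
  $(a^N,b^N)\mapsto\bigl(w(a_i,b_i)\bigr)_{i=1}^N$ has
  $\epsilon_N$-encodings of length at most $\kappa LN$ with
  $\epsilon_N\to0$.
\end{lemma}
\begin{proof}
  See Section~\ref{sec:are}.
\end{proof}

\subsection{A Coding Theorem}

\begin{proposition}\label{prop:coding}
  Let $\bfZ\sim\Normal(0,I_d)$, a random element $\Theta$ of a
  Euclidean space, and a variable $\Omega$ that is uniform on $[0,1)$
  be independent. Let
  \begin{equation}
    W=w\bigl(a(\Theta),b(\bfZ,\Omega)\bigr)
  \end{equation}
  where $a(\cdot)$ and $b(\cdot)$ take finitely many values and $w$
  has size $L$. Let $J$ take finitely many values and be conditionally
  independent of $(\Theta,\bfZ,\Omega)$ given $W$. Let
  $\bfX=\bfx(\Theta,J)\in\mathbb R^d$, where
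  $\E\|\bfx(\Theta,j)\|^2<\infty$ for every $j$. If
  \begin{equation}
    \E\|\bfX\|^2\le d\snr,\qquad I(W;J)\le d\Rf,\qquad
    \kappa L\le d\Rh,
  \end{equation}
  then, even if only the decoder receives the help,
  \begin{equation}\label{eq:coding}
    C(\Rh,\Rf)\ge\Rh+\frac1d\Bigl(h(\bfX+\bfZ|W,J)-h(\bfZ)\Bigr).
  \end{equation}
\end{proposition}

\begin{proof}
  Appending a small fraction of idle channel uses creates slack in the
  power, help, and feedback constraints at a small loss in rate. It
  therefore suffices to meet these constraints asymptotically. A
  \emph{frame} consists of $N$ independent copies
  $(\Theta_i,\bfZ_i,\Omega_i,W_i)$, with $N$ as in
  Lemma~\ref{lem:are}.

  \emph{Step 1: The feedback.} By the covering lemma
  \cite[Chapter~3]{EGK}, there are maps $\mathbf j$ with at most
  $2^{N(I(W;J)+o(1))}$ values such that the joint type of $W^N$ and
  $J^N=\mathbf j(W^N)$ tends in probability to the law of $(W,J)$. Let
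  $\bfY^*=(\bfx(\Theta_i,J_i)+\bfZ_i)_{i=1}^N$. For every $j$ and
  every value $y$ of positive probability, put
  \begin{equation}
    \eta(y,j)=h\bigl(\bfx(\Theta,j)+\bfZ\,\big|\,W=y\bigr).
  \end{equation}
  This is finite, because the conditional density is bounded and has
  finite second moment. Given $W^N$, the copies are independent and
  $J^N$ is fixed, so
  \begin{equation}\label{eq:ideal}
    h(\bfY^*|W^N)=\sum_{i=1}^N\E\,\eta(W_i,J_i)
    =N\,h(\bfX+\bfZ|W,J)+o(N).
  \end{equation}
  The same argument, applied to $\E[\|\bfx(\Theta,j)\|^2\,|\,W=y]$,
  shows that the expected input energy is at most $Nd\snr+o(N)$.

  \emph{Step 2: Replacing $W^N$ by a sum.} Take the encoding of
  Lemma~\ref{lem:are}, of length $\ell\le Nd\Rh$. Draw $\alpha$
  according to $(a(\Theta_i))_i$, draw $\beta$ according to
  $(b(\bfZ_i,\Omega_i))_i$, and let $V=\alpha+\beta$. Let $\hat W^N$
  be the index of the PMF $Q$ whose support contains $V$ (or a fixed
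  value if there is none). Let $\hat J^N=\mathbf j(\hat W^N)$ and
  $\bfY=(\bfx(\Theta_i,\hat J_i)+\bfZ_i)_{i=1}^N$.

  We condition on whether a failure occurs, an event that is
  independent of $(\Theta^N,\bfZ^N,\Omega^N)$. Without failure,
  $\bfY=\bfY^*$, and conditioning on $V$ amounts to conditioning on
  $W^N$. With failure, we condition also on $\Theta^N$. This fixes the
  input and leaves an entropy of at least $Nh(\bfZ)-\ell$. Hence
  \begin{align}
    h(\bfY|V)&\ge(1-\epsilon_N)\,h(\bfY^*|W^N)
               +\epsilon_N\bigl(Nh(\bfZ)-\ell\bigr)\\
             &=N\,h(\bfX+\bfZ|W,J)+o(N).\label{eq:real}
  \end{align}
  Failures add at most
  $\epsilon_NN\sum_j\E\|\bfx(\Theta,j)\|^2=o(N)$ to the expected
  energy.

  \emph{Step 3: The mutual information of a frame.} Generate
  $\Omega^N$ and the coin tosses that produce $\beta$ from a single
  variable $\bar\Omega$ that is uniform on $[0,1)$. Let $\Lambda$ be
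  uniform on $[0,1)$ and independent of everything else, and put
  \begin{equation}
    \bar\Theta=(\Theta^N,\alpha,\Lambda),\qquad
    D=(\Lambda+\bar\Omega)\bmod1 .
  \end{equation}
  Then $D$ is independent of $\bar\Theta$, and it is also independent
  of $(V,\bfY)$. Since $(\bar\Theta,D)$ and $(\bar\Theta,\bar\Omega)$
  determine each other,
  \begin{align}
    I(\bar\Theta;D,V,\bfY)
    &=I(\bar\Theta,\bar\Omega;V,\bfY)\\
    &=H(V)+h(\bfY|V)-H(V|\bar\Theta,\bar\Omega)
      -h(\bfZ^N|V,\bar\Theta,\bar\Omega)\label{eq:shift}\\
    &=H(V)+h(\bfY|V)-Nh(\bfZ).\label{eq:frame}
  \end{align}
  Here \eqref{eq:shift} holds because the input is a function of
  $(\bar\Theta,V)$; and \eqref{eq:frame} holds because $\bfZ^N$ is
  independent of $(\bar\Theta,\bar\Omega)$ and together with them
  determines $V$.

  \emph{Step 4: The code.} Fix $N$ and use $B$ frames. Draw a random
  codebook whose codewords consist of $B$ IID copies of
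  $\bar\Theta$. Each frame gets two preliminary channel uses, and all
  $2B$ of these come at the start of the transmission.

  In the first preliminary use of a frame, whose noise we call $Z'$,
  the encoder sends $\Delta\Lambda$. The helper sets
  $\bar\Omega=(Z'/\Delta)\bmod1$, and the decoder reads off $D$. The
  helper computes $\beta$ from $\bar\Omega$ and from the noise
  $\bfZ^N$ of the frame's $Nd$ main channel uses. In the second
  preliminary use the encoder sends $\Delta\alpha$, which defines $K$
  and $S$ as in \eqref{eq:adder} with $\mu=2^\ell$. We let $\Delta$
  decay so fast with $B$ that the preliminary energy is negligible and
  that all the variables $K$ and $\bar\Omega$ may be treated as
  exactly uniform at a vanishing cost in error probability.

  Let $T'=(\beta-K)\bmod2^\ell$, so that $V=(S+T')\bmod2^\ell$.
  Averaged over the codebook, the pairs $(S,T')$ are IID across
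  frames, and
  \begin{equation}
    H(T'|S)=H(V|S)\le H(V).
  \end{equation}
  By the Slepian--Wolf theorem \cite[Chapter~10]{EGK}, $B(H(V)+o(1))$
  help bits allow the decoder to recover all $B$ values of $V$ with
  probability tending to one. The decoder feeds back $\hat J^N$ for
  every frame, and the encoder then sends the vectors
  $\bfx(\Theta_i,\hat J_i)$. It falls silent if its energy is about to
  exceed the allowed total. By the law of large numbers and the slack
  in power, this has vanishing probability.

  Outside these events of vanishing probability, the decoder observes
  $B$ uses of the memoryless channel from $\bar\Theta$ to
  $(D,V,\bfY)$. By the random-coding theorem, the number of message
  bits per frame can thus approach \eqref{eq:frame}. The remaining
  $B(Nd\Rh-H(V))\ge0$ help bits are turned into message bits in one
  more channel use, as in \eqref{eq:extra}. The terms $H(V)$ cancel,
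  and as $B\to\infty$ the rate approaches
  \begin{equation}
    \frac{Nd\Rh+h(\bfY|V)-Nh(\bfZ)}{Nd+2}.
  \end{equation}
  Letting $N\to\infty$ and using \eqref{eq:real} gives
  \eqref{eq:coding}. The help is a function of the noise alone, and
  the encoder never uses it.
\end{proof}

\subsection{Shuffling the Noise}\label{sec:shuffle}

We now prove the lower bound in Theorem~\ref{thm:main}. The rate
$\Rh+\gamma(0)$ is achievable by \eqref{eq:extra}, and
$\gamma(\Rf)-\gamma(0)\le1/2$. We may therefore assume that $\Rh$
exceeds a large absolute constant.

For an integer $q\ge3$, let the quantizer $\phi$ split
$[-2\sqrt{\ln q},2\sqrt{\ln q}]$ into $q-2$ equal cells, with one more
cell for each tail. For $Z\sim\Normal(0,1)$ let
$e(Z)=Z-\E[Z|\phi(Z)]$. Bounding the error by the cell width, and by
the second moment on the tails, we obtain
\begin{equation}\label{eq:delta}
  \delta\defn\E[e(Z)^2]=\E[Ze(Z)]=O(q^{-2}\log q).
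\end{equation}
Let $(X^*,Z^*)$ be jointly Gaussian with standard marginals and
correlation coefficient
\begin{equation}
  \varrho=\min\{\rhof,\,1-1/q\}.
\end{equation}
Let $\Gamma$ be the conditional law of $\phi(X^*)$ given $\phi(Z^*)$.

We apply Proposition~\ref{prop:coding} as follows. The element
$\Theta$ consists of a uniformly drawn permutation $\pi$ of
$\{1,\dots,d\}$ and of independent variables $\xi_{k,j}$, where
$\xi_{k,j}$ is a standard Gaussian conditioned to lie in cell $j$. For
$i=1,\dots,d$ let
\begin{equation}
  W_i=\phi(Z_{\pi(i)}),\qquad J_i\sim\Gamma(\cdot|W_i),\qquad
  X_{\pi(i)}=\sqrt{\snr}\,\xi_{\pi(i),J_i},
\end{equation}
where the $J_i$ are drawn independently. Here $W=(W_1,\dots,W_d)$ and
$J=(J_1,\dots,J_d)$. Each bit of $W_i$ is a length-$d$ inner product
with the indicator vector of $\pi(i)$, so we may take
$L=d^2\lceil\log q\rceil$. Moreover,
\begin{equation}
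  I(W;J)=d\,I\bigl(\phi(X^*);\phi(Z^*)\bigr)\le d\,I(X^*;Z^*)\le d\Rf .
\end{equation}

The pairs $(X_k/\sqrt{\snr},Z_k)$ are independent of $\pi$ and are IID
copies of a pair $(\tilde X,Z)$ with the following law. Its cells are
distributed like those of $(X^*,Z^*)$, and given the cells, its
components are independent standard Gaussians conditioned to lie in
them. Both marginals are thus standard Gaussian, so the power
constraint holds, and $I(\tilde X;Z)\le I(X^*;Z^*)$.

The pair $(W,J)$ lists the cells of these $d$ pairs in a uniformly
random order. Given its joint type, it is therefore independent of
$(\bfX,\bfZ)$. There are at most $(d+1)^{q^2}$ joint types, so, with
$\tilde Y=\sqrt{\snr}\tilde X+Z$,
\begin{equation}\label{eq:types}
  h(\bfX+\bfZ|W,J)\ge d\,h(\tilde Y)-q^2\log(d+1).
\end{equation}

It remains to bound $h(\tilde Y)$. By \eqref{eq:delta} and the
Cauchy--Schwarz inequality,
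\begin{equation}
  \tilde\varrho\defn\E[\tilde XZ]
  =\E\bigl[(X^*-e(X^*))(Z^*-e(Z^*))\bigr]
  \ge\varrho-2\varrho\delta-\delta\ge\varrho-3\delta .
\end{equation}
The logarithm of the ratio of the density of $(X^*,Z^*)$ to the
product of its marginals is
\begin{equation}
  I(X^*;Z^*)+\frac{2\varrho xz-\varrho^2(x^2+z^2)}{2(1-\varrho^2)}\log e .
\end{equation}
Averaging it over $(\tilde X,Z)$ and using $1-\varrho^2\ge1/q$, we
find that
\begin{equation}
  D\bigl(P_{\tilde XZ}\big\|P_{X^*Z^*}\bigr)
  =I(\tilde X;Z)-I(X^*;Z^*)
  +\frac{\varrho(\varrho-\tilde\varrho)}{1-\varrho^2}\log e
  \le3q\delta\log e .
\end{equation}
Let $s=1+\snr+2\sqrt{\snr}\varrho$. By the data-processing inequality,
and because $\sqrt{\snr}/s\le1/2$,
\begin{align}
  h(\tilde Y)&=\frac12\log(2\pi es)
  +\frac{\sqrt{\snr}(\tilde\varrho-\varrho)}{s}\log e
  -D\bigl(P_{\tilde Y}\big\|\Normal(0,s)\bigr)\\
  &\ge\frac12\log(2\pi es)-7q\delta .\label{eq:hY}
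\end{align}
Also, $\frac12\log s\ge\gamma(\Rf)-1/q$, since
$\rhof-\varrho\le1/q$. Proposition~\ref{prop:coding} with
\eqref{eq:types} and \eqref{eq:hY} now shows that, whenever
$\kappa d\lceil\log q\rceil\le\Rh$,
\begin{equation}
  C(\Rh,\Rf)\ge\Rh+\gamma(\Rf)-\frac1q-7q\delta-\frac{q^2\log(d+1)}{d}.
\end{equation}
Choose $q=\lceil\Rh^{1/3}\rceil$ and
$d=\lfloor\Rh/(\kappa\lceil\log q\rceil)\rfloor$. The three subtracted
terms depend on neither $\snr$ nor $\Rf$, and their sum is
$O(\Rh^{-1/3}\log^2\Rh)=O(\Rh^{-1/4})$. This proves the lower bound in
\eqref{eq:main}.

\subsection{Keeping or Discarding a Symbol}\label{sec:keep}

At a fixed help rate, the joint type in the preceding scheme tells the
decoder a little about the coming output, and our bound on this loss
exceeds the gain when $\Rf$ is small. To prove Theorem~\ref{thm:sqrt}
we construct a bit $W$ that is \emph{exactly} independent of the
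output and yet is correlated with the energy of the input.

Let $\xi,\xi'\sim\Normal(0,P)$ and $Z\sim\Normal(0,1)$ be
independent. For a linear combination $G$ of $\xi$ and $Z$, write
$[G]=e^{\Var(G)/2}\cos G$. If $G'$ is another such combination, then
the formula for the Gaussian characteristic function gives
\begin{equation}\label{eq:wick}
  \E\bigl([G]\,\big|\,G'\bigr)=\bigl[\E(G|G')\bigr],\qquad
  \E\bigl(\xi^2[G]\bigr)=P-\Cov(\xi,G)^2 .
\end{equation}
Define
\begin{equation}
  \psi=[2\xi-PZ]-[PZ].
\end{equation}
The conditional expectations of $2\xi-PZ$ and of $PZ$ are equal given
$\xi+Z$, and they are opposite given $Z$. Since the cosine is even,
\eqref{eq:wick} yields
\begin{equation}\label{eq:psi}
  \E(\psi\,|\,\xi+Z)=0,\qquad\E(\psi\,|\,Z)=0,\qquad
  \E(\xi^2\psi)=-4P^2 .
\end{equation}
Expanding the cosine of the difference, we can write
\begin{equation}
  \tau\psi=\sum_{i=1}^3p_i\,u_i(\xi)\,v_i(Z),\qquad
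  \tau=\tau(P)=\Bigl(2e^{2P+P^2/2}+e^{P^2/2}\Bigr)^{-1},
\end{equation}
where $(p_i)$ is a PMF and the functions $u_i,v_i$ take values in
$[-1,1]$.

Let $\Theta$ include $\xi$, $\xi'$, an index $\iota\sim(p_i)$, and a
random sign $\sigma$ of conditional mean $u_\iota(\xi)$. Using
$\Omega$, the helper draws three signs $\sigma'_i$ of conditional
means $v_i(Z)$. Set $W=\sigma\sigma'_\iota$. This function has size
$6$, because $(\iota,\sigma)$ takes six values, and
\begin{equation}
  \E(W\,|\,\xi,\xi',Z)=\tau\psi .
\end{equation}
By \eqref{eq:psi}, the sign $W$ is uniform, is independent of $\xi+Z$,
and is also independent of $\xi'+Z$.

Let $t=\sqrt{\Rf}\le1$, and let $J$ equal $W$ with probability
$(1+t)/2$ and $-W$ otherwise. Then $I(W;J)\le t^2=\Rf$, because the
binary entropy of $p$ is at least $4p(1-p)$. Let $X=\xi$ if $J=1$, and
$X=\xi'$ otherwise. Given $(W,J)$, the sum $X+Z$ is $\Normal(0,1+P)$,
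whereas
\begin{equation}
  \E X^2=P+\frac12\,\E\bigl(J(\xi^2-\xi'^2)\bigr)=P-2t\tau P^2 .
\end{equation}

Now take $d=\lceil6\kappa/\Rh\rceil$. Use this construction in the
first of $d$ coordinates, and in the others send independent
$\Normal(0,P)$ variables that are included in $\Theta$. Let $c_0>0$ be
the smaller of $\snr$ and $\min_{\snr\le P\le2\snr}2\tau(P)P^2$, and
set $P=\snr+c_0t/d$. Then $\E\|\bfX\|^2=dP-2t\tau P^2\le d\snr$, and
Proposition~\ref{prop:coding} gives
\begin{equation}
  C(\Rh,\Rf)\ge\Rh+\frac12\log\Bigl(1+\snr+\frac{c_0}{d}\sqrt{\Rf}\Bigr),
  \qquad0\le\Rf\le1 .
\end{equation}
This implies the lower bound in Theorem~\ref{thm:sqrt}.

\section{Converse}\label{sec:converse}

All the converse claims follow from one bound. For $u,v\ge0$ let
\begin{equation}
  \Phi(u,v)\defn\frac{u+v+2\rhof\sqrt{uv}}{1-\rhof^2}.
\end{equation}

\begin{proposition}\label{prop:converse}
  For all $\snr>0$, $\Rh>0$, and $\Rf\ge0$,
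  \begin{equation}\label{eq:converse}
    C(\Rh,\Rf)\le\Rh+\frac12\log\max_{0\le t\le1}\min\Bigl\{
    1+\snr+2\sqrt{\snr}\,\rhoh t,\;
    \Phi\bigl(1-\rhoh^2t^2,\,\snr(1-t^2)\bigr)\Bigr\}.
  \end{equation}
\end{proposition}

\begin{proof}
  The message is independent of $(Z^n,T)$. Given $(M,T)$, each of
  $Y^{k-1}$ and $Z^{k-1}$ determines the other and also determines
  $X_k$. By the chain rule,
  \begin{equation}
    h(Y^n|M,T)=h(Z^n|T)\ge\frac n2\log(2\pi e)-n\Rh .
  \end{equation}
  Define $\mathsf N$ by $h(Y^n|T)=\frac n2\log(2\pi e\,\mathsf N)$. If
  the error probability vanishes, then Fano's inequality gives
  \begin{equation}
    R-o(1)\le\frac1nI(M;Y^n|T)\le\Rh+\frac12\log\mathsf N .
  \end{equation}
  We show that, for some $t\in[0,1]$, both terms of the minimum in
  \eqref{eq:converse} are upper bounds on $\mathsf N$.

  Let $U_k=\E[Z_k|Z^{k-1},T]$. Since Gaussians maximize entropy, and
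  by Jensen's inequality,
  \begin{equation}
    n\Rh\ge\sum_{k=1}^n\bigl(h(Z_k)-h(Z_k|Z^{k-1},T)\bigr)
    \ge-\frac12\sum_{k=1}^n\log\bigl(1-\E U_k^2\bigr)
    \ge-\frac n2\log\Bigl(1-\frac1n\E\|U^n\|^2\Bigr),
  \end{equation}
  so $\E\|U^n\|^2\le n\rhoh^2$. Because $X_k$ is a function of
  $(M,T,Z^{k-1})$,
  \begin{equation}
    \E\inner{X^n}{Z^n}=\E\inner{X^n}{U^n}\le n\sqrt{\snr}\,\rhoh .
  \end{equation}
  Define $t\in[0,1]$ by
  $\max\{\E\inner{X^n}{Z^n},0\}=n\sqrt{\snr}\,\rhoh t$. Then
  \begin{equation}
    \mathsf N\le\frac1n\E\|Y^n\|^2\le1+\snr+2\sqrt{\snr}\,\rhoh t,
  \end{equation}
  which is the first bound.

  For the second, we expand the squares to obtain
  \begin{align}
    \frac1n\E\Bigl\|Z^n-\frac{\rhoh t}{\sqrt{\snr}}X^n\Bigr\|^2
    &\le u\defn1-\rhoh^2t^2,\label{eq:u}\\
    \frac1n\E\Bigl\|X^n-\frac{\sqrt{\snr}\,t}{\rhoh}U^n\Bigr\|^2
    &\le v\defn\snr(1-t^2).\label{eq:v}
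  \end{align}
  Given $T$, the input depends on the noise only through the feedback:
  \begin{equation}\label{eq:dep}
    I(X^n;Z^n|T)\le I(M,F^n;Z^n|T)=I(F^n;Z^n|M,T)\le n\Rf .
  \end{equation}
  Let $\bar Y^n=Y^n+G^n$, where $G^n$ is IID $\Normal(0,\nu)$ and
  independent of everything else, and $\nu>0$. Then
  \begin{align}
    h(\bar Y^n|T)
    &=h(\bar Y^n|X^n,T)+I(X^n;\bar Y^n|T)\\
    &\le h(\bar Y^n|X^n,T)+I(X^n;Z^n|T)+I(X^n;\bar Y^n|Z^n,T)\\
    &\le h(Z^n+G^n|X^n,T)+n\Rf+h(X^n+G^n|Z^n,T)-h(G^n)\label{eq:usedep}\\
    &\le n\Rf+\frac n2\log\Bigl(2\pi e\,\frac{(u+\nu)(v+\nu)}{\nu}\Bigr),
      \label{eq:useuv}
  \end{align}
  where \eqref{eq:usedep} uses \eqref{eq:dep}; and \eqref{eq:useuv}
  uses \eqref{eq:u}, \eqref{eq:v}, and the fact that $U^n$ is a
  function of $(Z^n,T)$. The conditional entropy power inequality
  \cite[Section~2.2]{EGK} gives
  $h(\bar Y^n|T)\ge\frac n2\log(2\pi e(\mathsf N+\nu))$. Hence
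  \begin{equation}
    \mathsf N\le2^{2\Rf}\frac{(u+\nu)(v+\nu)}{\nu}-\nu
    =\frac{u+v+uv/\nu+\rhof^2\nu}{1-\rhof^2}.
  \end{equation}
  The infimum of the right-hand side over $\nu>0$ is $\Phi(u,v)$.
\end{proof}

We next derive the converse parts of Theorem~\ref{thm:main}. Let $t$
attain the maximum in \eqref{eq:converse}. The first term of the
minimum is at most $2^{2\gamma(\Rh)}$. If $\rhoh t<\rhof$, it is also
strictly smaller than $2^{2\gamma(\Rf)}$. If instead
$\rhoh t\ge\rhof$, then $t\ge\rhof$, and the second term is at most
\begin{equation}
  \Phi\bigl(1-\rhof^2,\,\snr(1-\rhof^2)\bigr)
  =1+\snr+2\sqrt{\snr}\,\rhof=2^{2\gamma(\Rf)} .
\end{equation}
This proves the upper bound in \eqref{eq:main}. When $\Rf>0$, the
bound in the second case is strict too, because $\rhoh<1$ forces
$t>\rhof$. The limit in \eqref{eq:limit} is therefore not attained.

As to Theorem~\ref{thm:critical}, suppose that
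$C(\Rh,\Rf)=\Rh+\gamma(\Rh)$. At the maximizing $t$, both terms of the
minimum are then at least $2^{2\gamma(\Rh)}$. The first forces $t=1$,
and the second then gives
\begin{equation}
  2^{2\gamma(\Rh)}\le\Phi(1-\rhoh^2,0)=2^{2(\Rf-\Rh)},
\end{equation}
i.e., $\Rf\ge\Ccog(\Rh)$.

\begin{remark}\label{rem:partial}
  Suppose there is no feedback, but the helper is told a function $M'$
  of the message that takes at most $2^{nr}$ values. Given $(M',T)$,
  the message, and hence the input, is independent of the noise. Thus
  \begin{equation}
    I(M;Y^n,T)\le H(M')+h(Y^n|M',T)-h(Z^n|M',T)
    \le n\bigl(r+\gamma(0)+\Rh\bigr),
  \end{equation}
  so the capacity exceeds $C(\Rh,0)$ by at most $r$.
\end{remark}

\section{A Feedback Scheme at the Critical Rate}\label{sec:critical}

Sufficiency in Theorem~\ref{thm:critical} needs only the scheme of
\cite[Section~4]{LWY}, with the fed-back output reduced modulo the
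number of messages. Let $R<\Ccog(\Rh)\le\Rf$. In one preliminary
channel use, apply \eqref{eq:adder} with
$\mu=\lfloor2^{nR}\rfloor$ and with the message as $\alpha$. The
decoder feeds back $S$, which takes at most $nR$ bits, and the encoder
computes $K=(S-\alpha)\bmod\mu$.

Now $K$ is known to both the encoder and the helper. It is independent
of the remaining noise and, for small $\Delta$, nearly uniform. By
\eqref{eq:cog}, it can be sent reliably in $n$ further channel uses
with a code for a message-cognizant helper. The decoder then recovers
the message as $(S-K)\bmod\mu$. Together with \eqref{eq:main}, this
gives $C(\Rh,\Rf)=\Ccog(\Rh)$.

To prove Corollary~\ref{cor:low}, let
$r=\min\{\Rh,\,\Rf-\log(1+\sqrt{\snr})\}$, which is positive for small
$\snr$. Since $\gamma(r)\le\log(1+\sqrt{\snr})$, we have
$\Ccog(r)\le\Rf$. By Theorem~\ref{thm:critical}, \eqref{eq:extra}, and
\eqref{eq:main},
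\begin{equation}
  \gamma(r)\le C(\Rh,\Rf)-\Rh\le\gamma\bigl(\min\{\Rh,\Rf\}\bigr).
\end{equation}
As $r=\min\{\Rh,\Rf\}+O(\sqrt{\snr})$, both bounds equal
$\sqrt{\snr}\min\{\rhoh,\rhof\}\log e+O(\snr)$.

\section{Additive Encodings}\label{sec:are}

It remains to prove Lemma~\ref{lem:are}. Its ingredients are
known. That every finite function has an additive encoding with small
error is the theorem of \cite{BEGI}; we give a short proof of the form
we need. We then reduce the error at linear cost with the
algebraic-geometric secret sharing of Chen and Cramer \cite{CC}, as
was done for oblivious transfer in \cite{HIKN}. The resulting constant
$\kappa$ is very large, and we make no attempt to optimize it.

\subsection{One Copy}

\begin{lemma}\label{lem:one}
  For every $\epsilon>0$, every function $w$ on a product
  $\mathcal A\times\mathcal B$ of finite sets has an
  $\epsilon$-encoding of some finite length.
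\end{lemma}

\begin{proof}
  We first treat the inner product $\inner ab$ on $\F_2^m$, and we
  first add modulo two. Let $n=m+2k$, where $k\to\infty$ and $m$ is
  fixed. Let $x,y$ be uniform on $\F_2^n$ and let $G$ be a uniform
  invertible $n\times n$ binary matrix, all independent. Let $v$ be
  the componentwise product of $x$ and $y$, and let $|v|$ be its
  weight. Split
  \begin{equation}
    Gx=(x^{(1)},x^{(2)},x^{(3)}),\qquad
    G^{-\mathsf T}y=(y^{(1)},y^{(2)},y^{(3)})
  \end{equation}
  into blocks of lengths $m,k,k$. Then, modulo two,
  \begin{equation}\label{eq:parity}
    |v|=\inner{x^{(1)}}{y^{(1)}}+\inner{x^{(2)}}{y^{(2)}}
    +\inner{x^{(3)}}{y^{(3)}} .
  \end{equation}

  We claim that $\Xi=(x^{(1)},x^{(3)},y^{(1)},y^{(2)})$ is nearly
  uniform given $(G,v)$. With probability tending to one, $v$ has
  $n_0\ge0.7n$ zeros; fix such a $v$. Given $v$, the pairs $(x_i,y_i)$
  are independent. They equal $(1,1)$ where $v_i=1$, and they are
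  uniform over the other three values elsewhere. So for
  $s,t\in\F_2^n$,
  \begin{equation}\label{eq:char}
    \Bigl(\E\bigl[(-1)^{\inner sx+\inner ty}\,\big|\,v\bigr]\Bigr)^2
    =9^{-|\{i\colon v_i=0,\ (s_i,t_i)\ne(0,0)\}|}.
  \end{equation}
  By Parseval's identity, the $\chi^2$-divergence of the law of $\Xi$
  given $(G,v)$ from the uniform law is the sum of \eqref{eq:char}
  over those $(s,t)\ne(0,0)$ for which $G^{-\mathsf T}s$ vanishes on
  the second block and $Gt$ vanishes on the third.

  If exactly one of $s,t$ is nonzero, this condition has probability
  at most $2^{-k}$. If both are nonzero, then $(G^{-\mathsf T}s,Gt)$
  is uniform over the pairs of nonzero vectors whose inner product is
  $\inner st$. There are at least $2^{2n-2}$ such pairs, so the
  probability is at most $4\cdot2^{-2k}$. The average of the
  divergence over $G$ is hence at most
  \begin{equation}
    2\cdot2^{-k}\Bigl(\frac{10}9\Bigr)^{n_0}2^{n-n_0}
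    +4\cdot2^{-2k}\Bigl(\frac43\Bigr)^{n_0}4^{n-n_0}
    \le2\cdot2^{0.41n-k}+4\cdot2^{0.9n-2k},
  \end{equation}
  which tends to zero. This proves the claim.

  Now $v$ is independent of $G$, and $\Xi$ is uniform and independent
  of $G$. The claim therefore says that the law of $v$ given $(G,\Xi)$
  is on average within total variation $o(1)$ of its unconditional
  law. Since $m$ is fixed, we can fix $G$, $x^{(3)}$, and $y^{(2)}$ so
  that this holds for every value of $(x^{(1)},y^{(1)})$.

  The first party sets $x^{(1)}=a$ and draws $x^{(2)}$ uniformly. The
  second sets $y^{(1)}=b$ and draws $y^{(3)}$ uniformly. This
  determines $x$ and $y$. For each $i$, a party writes down $n$ zeros
  if its $i$-th bit is one, and $n$ uniform bits otherwise, as in the
  encoding of the OR function in \cite{HIKR}. The first party appends
  the bit $\inner{x^{(2)}}{y^{(2)}}$ and the second appends
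  $\inner{x^{(3)}}{y^{(3)}}$. In the modulo-two sum of the two
  strings, the $i$-th word is zero if $v_i=1$ and is uniform
  otherwise. By \eqref{eq:parity}, the last bit is $|v|+\inner ab$. So
  the sum determines $\inner ab$ except with probability $n2^{-n}$,
  and its law is within $o(1)$ of a law that depends only on
  $\inner ab$.

  For a general $w$, write each output bit as an inner product and
  concatenate independent such strings. To pass to integer addition,
  let the first party add to each of its bits twice an independent
  uniform element of $\{0,\dots,2^k-1\}$. The law of each integer sum
  is then within $2^{-k}$ of one that depends only on its parity, and
  there are only $O(k^2)$ bits. Regard the entries as the digits of
  one integer, in a base so large that no carries occur.

  For every $\eta>0$ we thus obtain PMFs such that the laws $P_a*P'_b$
  with a common value of $w(a,b)$ are within total variation $\eta$ of
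  each other, together with a decoder for $w(a,b)$ that errs with
  probability at most $\eta$. For each value of $w$, restrict the
  pointwise minimum of the corresponding laws to its decoding set. The
  result has mass at least $1-(|\mathcal A||\mathcal B|+1)\eta$, and
  normalizing it gives the PMF $Q$ required by
  Definition~\ref{def:are}.
\end{proof}

\subsection{Many Copies}

\begin{proof}[Proof of Lemma~\ref{lem:are}]
  Let $w_0(a,(b,c))=ab+c$ over $\F_{256}$. By Lemma~\ref{lem:one}, it
  has a $\frac1{20}$-encoding of some length $\ell_0$. We first encode
  many copies of $w_0$.

  Over $\F_{256}$ there are smooth projective curves of genus
  $g\to\infty$ with $(15+o(1))g$ rational points \cite{GS}. For large
  $g$, choose distinct rational points $p_\infty$, $p_1,\dots,p_g$,
  and $r_1,\dots,r_{10g}$. Let $\mathcal L(s)$ be the space of
  functions whose only pole is at $p_\infty$ and is of order at most
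  $s$. We need two facts.
  \begin{enumerate}
  \item[(i)] By the Riemann--Roch theorem, the functions in
    $\mathcal L(4g-1)$ take all possible tuples of values at any $2g$
    rational points other than $p_\infty$.
  \item[(ii)] A nonzero function in $\mathcal L(8g-2)$ has at most
    $8g-2$ zeros. Two distinct such functions therefore differ at more
    than $2g$ of the points $r_j$.
  \end{enumerate}

  Given inputs $a^g$ and $(b^g,c^g)$, the first party draws
  $f\in\mathcal L(4g-1)$, and the second draws
  $f'\in\mathcal L(4g-1)$ and $f''\in\mathcal L(8g-2)$. The draws are
  independent and uniform subject to
  \begin{equation}
    f(p_i)=a_i,\qquad f'(p_i)=b_i,\qquad f''(p_i)=c_i,
    \qquad i=1,\dots,g .
  \end{equation}
  For each $j$ the parties independently apply the encoding of $w_0$
  to $f(r_j)$ and $(f'(r_j),f''(r_j))$. They use the results as digits
  in base $2^{\ell_0}$, for a total length of $10g\ell_0$.

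  The function $\varphi=ff'+f''$ is independent of $(f,f')$ and is
  uniform over the elements of $\mathcal L(8g-2)$ that satisfy
  $\varphi(p_i)=a_ib_i+c_i$ for all $i$. The set $\mathcal J$ of
  indices $j$ at which a failure occurs is independent of
  $(f,f',f'')$. Its size is binomial with mean $g/2$, so
  $|\mathcal J|\le g$ with probability tending to one.

  Condition on such a set $\mathcal J$. By (i), the values of $f$ and
  $f'$ at $\{r_j\colon j\in\mathcal J\}$ are uniform, whatever the
  inputs. These values and $\varphi$ determine the values of $f''$ at
  those points, and hence the conditional law of the sum. The law of
  the sum therefore depends only on the outputs $(a_ib_i+c_i)_i$. The
  sum also determines these outputs: it yields the values
  $\varphi(r_j)$ with at most $g$ errors, and so it yields $\varphi$
  by (ii). Taking $Q$ to be the law of the sum given
  $|\mathcal J|\le g$, we obtain an $o(1)$-encoding of $g$ copies of
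  $w_0$.

  Finally, let $w$ have size $L$. For each inner product
  $\sum_ia_ib_i$ in its representation, the second party draws masks
  $c_i$ uniformly subject to $\sum_ic_i=0$. The tuple
  $(a_ib_i+c_i)_i$ is then uniform over all tuples that sum to that
  inner product. Averaging the PMFs over the masks thus turns an
  $\epsilon$-encoding of $g$ copies of $w_0$ into one of
  $N=\lfloor g/L\rfloor$ copies of $w$, with unused inputs set to
  zero. For $N\ge1$ its length is $10g\ell_0\le20\ell_0LN$, so
  $\kappa=20\ell_0$ will do.
\end{proof}

\end{document}
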